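\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\rel}{V^{(N)}_{\mathrm{rel}}(\alpha)}
\newcommand{\wip}{V^{(N)}_{\mathrm{WIP}}(\alpha)}
\newcommand{\wipa}{V^{(N)}_{\mathrm{WIP\text{-}async}}(\alpha)}

\title{A Short Proof of the Exponential Convergence Rate\\ of Whittle Index Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

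\begin{document}
\maketitle

\begin{abstract}
We consider Whittle index policy for a restless Markovian bandit with $N$ arms.
Gast, Gaujal and Yan proved that its reward is within $be^{-cN}$ of Whittle's
relaxation when the arms are indexable and the mean field dynamics has a
non-singular uniform global attractor. We give a one-page proof of this theorem
under the same hypotheses. The Bellman equation that defines the indices assigns
a nonnegative loss to each action, and the policy incurs no loss while its
activation threshold is at the same state as for the attractor. The gap is thus
controlled by the probability that the threshold is elsewhere, which is
exponentially small by compactness and Hoeffding's inequality. The proof needs no
Stein's method, Lyapunov function, linearization or stationary regime. The
argument also covers the asynchronous model.
\end{abstract}

\section{Introduction}

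A restless Markovian bandit consists of $N$ arms, each a Markov decision process
with two actions, of which a fixed proportion must be activated at every time
step. The transition laws are known and the difficulty is computational: such
problems are PSPACE-hard in general \cite{PT}. Whittle \cite{Whittle} proposed to
compute an index for each state from a problem with one arm, and to give priority
to the highest indices. Weber and Weiss \cite{WW} proved that this Whittle index
policy (WIP) is asymptotically optimal when the mean field dynamics has a global
attractor. Verloop \cite{Verloop} extended their result to a class of priority
policies.

Gast, Gaujal and Yan \cite{GGY} showed that the gap is exponentially small in $N$
if the attractor $\mm^*$ is uniform and non-singular. Their proof compares the
stationary mean of the empirical measure with $\mm^*$. It establishes that the
mean field map is piecewise affine with a unique fixed point, that the reward at
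$\mm^*$ is the relaxed value, and that $\mm^*$ is exponentially stable. It then
solves a Poisson equation by summing along trajectories, shows that the solution
is affine on the appropriate one of several nested neighborhoods, and combines
Stein's method with a concentration bound.

The later proofs of exponential rates for the average reward that we know of also
rely on a stable linear dynamics near $\mm^*$. The technique of \cite{GGY} is
applied to LP-priority policies in \cite{GGYLP}. Hong, Xie, Chen and Wang
\cite{HXCW} and Gast and Narasimha \cite{GN} dispense with the global attractor by
using other policies, and their exponential bounds use local linearity and local
stability. Local linearity is also the basis of the recent $O(1/N)$ bound for
weakly coupled MDPs \cite{HZXCW}.

\subsection*{Contributions}

We reprove the main theorem of \cite{GGY}, with its hypotheses and conclusion
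unchanged, without analyzing the dynamics near $\mm^*$. Let $s$ be the state that
WIP partly activates in configuration $\mm^*$. The proof has two steps.
\begin{itemize}
\item The gap to the relaxation is at most a constant times $N$ times the
probability that the partly activated state is not $s$. This follows by summing
the Bellman equation of one arm, with the index of $s$ as the subsidy.
\item This probability is exponentially small. By compactness, the event requires
a deviation of fixed size from the mean field map in one of the last $T$ steps,
and Hoeffding's inequality applies to each step.
\end{itemize}
The first step replaces all the parts of \cite{GGY} listed above except the
concentration bound. The second is a shorter form of that bound. The only results
that we quote for this theorem are Hoeffding's inequality and the solvability of
the average-reward equations of a finite unichain MDP.

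Both steps use known ideas. Expressing regret as a sum of Bellman gaps is
classical \cite{BK}. For finite-horizon bandits, Lagrangian bounds on the gap
appear in \cite{BS}. Closest to our first step is the work of Zhang and Frazier
\cite{ZF}, who obtain a bounded total gap over a finite horizon by comparing their
policy with one whose decisions are optimal for the Lagrangian. For the average
reward, a nonnegative ``rotated cost'' built from dual variables is used for the
$O(1/\sqrt N)$ bound of \cite{GN}, and a related accounting of suboptimal actions
underlies the lower bound of \cite{HXCW}. Applying Hoeffding's inequality over a
fixed number of steps is taken from \cite{GGY}, and viewing a random trajectory as
a pseudo-orbit is standard \cite{Kifer}. What is new, to our knowledge, is the
observation that these two steps alone prove the theorem.

\subsection*{Organization of the paper}

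Section~\ref{sec:model} sets up the synchronous model, Section~\ref{sec:main}
states the theorem, and Section~\ref{sec:async} treats the asynchronous model.
Appendix~\ref{apx:index} proves a standard property of the index. The complete
proof of the main theorem is Appendix~\ref{apx:sync}, and
Appendix~\ref{apx:async} adapts it to continuous time.

\section{The synchronous restless bandit model}
\label{sec:model}

\subsection{Model description}

The parameters are two stochastic $d\times d$ matrices $\bP^0,\bP^1$, two reward
vectors $\bR^0,\bR^1\in\R^d$, and a proportion $\alpha\in(0,1)$ such that
$\alpha N$ is an integer.\footnote{For $\alpha\in\{0,1\}$ there is nothing to
decide and the gap is zero: in the proof of Lemma~\ref{lem:gap}, the loss vanishes
identically for $s=1$ if $\alpha=0$, and for $s=d$ if $\alpha=1$.}
\begin{enumerate}
\item At time $t\in\mathbb N$, arm $n$ is in a state $S_n(t)\in\{1,\dots,d\}$.
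\item The decision maker chooses actions $a_n(t)\in\{0,1\}$ with
$\sum_n a_n(t)=\alpha N$. Action $1$ is active and action $0$ is passive.
\item An arm in state $i$ under action $a$ earns $R^a_i$ and moves to state $j$
with probability $P^a_{ij}$. Given the past and the current actions, the arms move
independently.
\end{enumerate}
The value of a policy is
\begin{equation}\label{eq:value}
 \limsup_{H\to\infty}\frac1H\sum_{t=0}^{H-1}\sum_{n=1}^N
 \E\big[R^{a_n(t)}_{S_n(t)}\big].
\end{equation}
For a stationary policy this is a limit. The initial state is fixed and arbitrary.

We call an arm \emph{unichain} if it has a single recurrent class under every
policy $\pi:\{1,\dots,d\}\to\{0,1\}$. This includes the setting of \cite{GGY},
where the states form one aperiodic class under every policy.

\subsection{Indexability and Whittle index}

Give a single unichain arm a subsidy $\nu\in\R$ whenever it is passive. The
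Bellman equation of this problem, with unknowns $g\in\R$ and $h\in\R^d$, is
\begin{equation}\label{eq:bellman}
 g+h_i=\max_{a\in\{0,1\}}\Big\{R^a_i+(1-a)\nu+\sum_jP^a_{ij}h_j\Big\},
 \qquad 1\le i\le d.
\end{equation}
It has a solution, unique up to adding a constant to $h$
(Appendix~\ref{apx:index}). Define the \emph{loss} of action $a$ in state $i$ as
\begin{equation}\label{eq:loss}
 \ell^a_i(\nu):=g+h_i-R^a_i-(1-a)\nu-\sum_jP^a_{ij}h_j\ \ge 0.
\end{equation}
An action is optimal when its loss is zero, and each state has an optimal action.
Let $\omega(\nu):=\{i:\ell^0_i(\nu)=0\}$ be the set of states where the passive
action is optimal.\footnote{If all states are recurrent under every policy, these
are exactly the states where some gain-optimal policy is passive. Indeed, a policy
$\pi$ with stationary law $\mu>0$ has gain $g-\sum_i\mu_i\ell_i^{\pi(i)}(\nu)$, so
it is optimal if and only if all its actions have zero loss.}

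\begin{definition}
The arm is \emph{indexable} if $\omega(\nu)\subseteq\omega(\nu')$ whenever
$\nu\le\nu'$. The \emph{Whittle index} of state $i$ is then
$\nu_i:=\inf\{\nu:i\in\omega(\nu)\}$.
\end{definition}

The next lemma restates this definition in Whittle's original form, in which both
actions are optimal in state $i$ at the subsidy $\nu_i$.

\begin{lemma}\label{lem:index}
For a unichain and indexable arm, the indices are finite, and
\[
 \ell^1_i(\nu)=0\ \text{ if }\nu\le\nu_i,\qquad
 \ell^0_i(\nu)=0\ \text{ if }\nu\ge\nu_i.
\]
\end{lemma}

Number the states so that $\nu_1\ge\dots\ge\nu_d$. WIP activates the arms in state
$1$, then those in state $2$, and so on, until $\alpha N$ arms are active. We write
$\wip$ for its value.

\subsection{Whittle relaxation}

The relaxed value $\rel$ is the supremum of \eqref{eq:value} when the budget is
imposed only on average:
\begin{equation}\label{eq:relaxed}
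 \lim_{H\to\infty}\frac1H\sum_{t=0}^{H-1}\sum_{n=1}^N\E[a_n(t)]=\alpha N.
\end{equation}
It bounds the optimal value from above. One may restrict the supremum to
stationary policies, or require the time average to equal $\alpha N$ almost surely.
The proof applies to all these variants, since it uses only that WIP is admissible
and that every admissible policy satisfies \eqref{eq:relaxed}.

\section{Main results}
\label{sec:main}

\subsection{Mean field dynamics and singular points}

Let $\Delta^d$ be the simplex of probability vectors on $\{1,\dots,d\}$, with the
maximum norm $\|\cdot\|$. The \emph{configuration} $\bM(t)\in\Delta^d$ lists the
proportions of the $N$ arms in each state at time $t$ under WIP. Put
$\sigma_i(\mm):=m_1+\dots+m_i$ and $\sigma_0:=0$. In configuration $\mm$, the
proportion of arms that are in state $i$ and active is
\[
 y_i(\mm):=\min\{\sigma_i(\mm),\alpha\}-\min\{\sigma_{i-1}(\mm),\alpha\}
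 \in[0,m_i].
\]
The expected next configuration is therefore $\phi(\mm)$, where
\begin{equation}\label{eq:phi}
 \phi_j(\mm):=\sum_{i=1}^d\Big(y_i(\mm)P^1_{ij}+\big(m_i-y_i(\mm)\big)P^0_{ij}\Big).
\end{equation}
This formula defines a Lipschitz map $\phi:\Delta^d\to\Delta^d$ that does not
depend on $N$. We denote its $t$-th iterate by $\Phi_t$.

A point $\mm$ is \emph{singular} if $\sigma_i(\mm)=\alpha$ for some $i$. Every
non-singular point lies in one of the \emph{zones}
\[
 \Z_s:=\{\mm\in\Delta^d:\sigma_{s-1}(\mm)<\alpha<\sigma_s(\mm)\},
 \qquad 1\le s\le d,
\]
which are open in $\Delta^d$.

\subsection{Exponential convergence rate}

The following is Theorem~3.2 of \cite{GGY}, in the numbering of the December 2020
version.

\begin{theorem}[Synchronous case]\label{th:sync}
Assume that:
\begin{enumerate}
\item[(i)] the arms are unichain and indexable;
\item[(ii)] $\phi$ has a fixed point $\mm^*$ that is a uniform global attractor,
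that is, $\sup_{\mm\in\Delta^d}\|\Phi_t(\mm)-\mm^*\|\to0$ as $t\to\infty$;
\item[(iii)] $\mm^*$ is not singular.
\end{enumerate}
Then there are $b,c>0$, depending only on $\bP^0,\bP^1,\bR^0,\bR^1$ and $\alpha$,
such that
\[
 0\le\rel-\wip\le b\,e^{-cN}
\]
for every $N$ for which $\alpha N$ is an integer.
\end{theorem}

\begin{proof}[Sketch of proof]
Let $\Z_s$ be the zone of $\mm^*$, and measure losses at the subsidy $\nu_s$.
\begin{itemize}
\item Under \eqref{eq:relaxed}, the value of a policy is a constant minus its
average loss. WIP has zero loss whenever $\bM(t)\in\Z_s$ (Lemma~\ref{lem:gap}).
\item Some iterate $\Phi_T$ maps the whole simplex into $\Z_s$. Hence
$\bM(t)\notin\Z_s$ requires a large deviation in one of the last $T$ steps
(Lemma~\ref{lem:exit}).
\end{itemize}
Appendix~\ref{apx:sync} gives the complete argument.
\end{proof}

\begin{remark}[Why Stein's method is not needed]
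Let $\rho(\mm)$ be the reward per arm of WIP in configuration $\mm$, and let $g,h$
solve \eqref{eq:bellman} at $\nu_s$. Averaging \eqref{eq:loss} over the arms gives
\[
 \rho(\mm)-\big(g-(1-\alpha)\nu_s\big)=\mm\cdot h-\phi(\mm)\cdot h
 \qquad\text{for }\mm\in\Z_s.
\]
So the linear function $\mm\mapsto\mm\cdot h$, which comes with the definition of
the index, already solves the Poisson equation for the reward on the whole zone.
In \cite{GGY} a vector-valued Poisson equation is solved in order to estimate
$\E[\bM(t)]-\mm^*$ in the stationary regime. We neither need nor prove that
estimate.
\end{remark}

\begin{remark}[Constants]
Assumptions (ii) and (iii) serve only to find $T$ and $s$ with
$\Phi_T(\Delta^d)\subseteq\Z_s$. The proof then bounds the gap by
$2dTCN e^{-2N\delta^2}$, where $C$ is the largest loss at $\nu_s$ and $\delta$ is
the smallest error per step that allows a path of $T$ steps to end outside $\Z_s$.
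For instance, take the two-state example of \cite{GGY}, in which all transition
probabilities are $1/2$, $\bR^0=(0,0)$ and $\bR^1=(1,0)$. For $\alpha<1/2$ we have
$s=T=C=1$ and $\delta=1/2-\alpha$, so the gap is at most
$4Ne^{-2N(1/2-\alpha)^2}$. At the singular value $\alpha=1/2$ the gap has order
$\sqrt N$, as shown in \cite{GGY}.
\end{remark}

\section{Extension to the asynchronous model}
\label{sec:async}

In the model of \cite{WW}, time is continuous. An arm in state $i$ under action
$a$ earns reward at rate $R^a_i$ and jumps to $j\ne i$ at rate $Q^a_{ij}$, where
$\bQ^0,\bQ^1$ are generator matrices. Actions may be revised at each jump, and
integrals replace the sums over time in \eqref{eq:value} and \eqref{eq:relaxed}.
We write $\wipa$ for the value of WIP.

Choose $\tau>0$ with $\tau\ge\max_{i,a}|Q^a_{ii}|$, and set
$\bP^a:=\mathbf I+\bQ^a/\tau$. The Bellman equation of a subsidized arm is
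\[
 g=\max_{a\in\{0,1\}}\big\{R^a_i+(1-a)\nu+(\bQ^ah)_i\big\}.
\]
This is \eqref{eq:bellman} with $\tau h$ in place of $h$. The losses and indices
are therefore those of $(\bP^0,\bP^1,\bR^0,\bR^1)$, and Lemma~\ref{lem:index}
applies. The drift of the configuration under WIP is
$f(\mm):=\tau(\phi(\mm)-\mm)$. The next statement is Theorem~6.2 of \cite{GGY}.

\begin{theorem}[Asynchronous case]\label{th:async}
Assume that the arms are unichain and indexable, and that the flow of
$\dot\mm=f(\mm)$ on $\Delta^d$ has a non-singular fixed point $\mm^*$ that is a
uniform global attractor. Then there are $b,c>0$, depending only on
$\bQ^0,\bQ^1,\bR^0,\bR^1$ and $\alpha$, such that
\[
 0\le\rel-\wipa\le b\,e^{-cN}
\]
for every $N$ for which $\alpha N$ is an integer.
\end{theorem}

\begin{proof}[Sketch of proof]
Dynkin's formula replaces the telescoping sum in the first step. An exponential
martingale and Gronwall's lemma give the second. See Appendix~\ref{apx:async}.
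\end{proof}

\section{Conclusion and future work}

The exponential rate of WIP has a direct explanation. Fluctuations of the
configuration cost nothing as long as they leave the activation threshold at the
same state, and larger fluctuations are exponentially rare. The best exponent
$c$, a question raised in \cite{GGY}, is not determined here.
Lemma~\ref{lem:gap} suggests approaching it through the large deviation rate of
the event $\bM(t)\notin\Z_s$.

\appendix

\section{Proof of Lemma~\ref{lem:index}}
\label{apx:index}

This appendix is standard and is included for completeness. We quote two facts
about a finite unichain MDP \cite[Sections 8.2 and 8.4]{Puterman}. First,
\eqref{eq:bellman} has a solution, and $g$ is unique. Second, the linear system
obtained by fixing the action $a=\pi(i)$ in \eqref{eq:bellman} has a unique
solution $(g^\pi,h^\pi)$ with $h^\pi_1=0$. This solution is affine in $\nu$.

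\emph{The losses are well defined.} Let $h,h'$ solve \eqref{eq:bellman}, with
maximizing policies $\pi,\pi'$. Then $u:=h-h'$ satisfies
$\bP^{\pi'}u\le u\le\bP^\pi u$. So the set where $u$ is maximal is closed under
$\pi$, and the set where it is minimal is closed under $\pi'$. If these sets were
disjoint, some policy would have two recurrent classes. Hence $u$ is constant.

\emph{The losses are continuous in $\nu$.} The set of $\nu$ for which
$(g^\pi,h^\pi)$ solves \eqref{eq:bellman} is closed, and the losses are affine on
it. These finitely many sets cover $\R$.

\emph{Conclusion.} For the two constant policies, $h^\pi$ does not depend on $\nu$.
Substituting in \eqref{eq:bellman} shows that only the active action is optimal
for $\nu$ near $-\infty$, and only the passive one for $\nu$ near $+\infty$. So
$\nu_i$ is finite. For $\nu<\nu_i$ we have $\ell^0_i(\nu)>0$, hence
$\ell^1_i(\nu)=0$. For $\nu>\nu_i$, indexability gives $\ell^0_i(\nu)=0$. Both
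equalities extend to $\nu=\nu_i$ by continuity. \qed

\section{Proof of Theorem~\ref{th:sync}}
\label{apx:sync}

\begin{lemma}\label{lem:gap}
Let the arms be unichain and indexable. Fix a state $s$, and let
$C:=\max_{i,a}\ell^a_i(\nu_s)$. Then
\[
 0\le\rel-\wip\le CN\,\limsup_{t\to\infty}\Prob\big[\bM(t)\notin\Z_s\big].
\]
\end{lemma}

\begin{lemma}\label{lem:exit}
Suppose that $\Phi_T(\Delta^d)\subseteq\Z_s$ for some $T\ge1$. Then there is
$\delta>0$, depending only on $\phi$, $T$ and $\Z_s$, such that
\[
 \Prob\big[\bM(t)\notin\Z_s\big]\le 2dT\,e^{-2N\delta^2}\qquad\text{for all }t\ge T.
\]
\end{lemma}

These lemmas imply the theorem. By (iii), $\mm^*$ lies in a zone $\Z_s$. This zone
is open, so (ii) gives $T\ge1$ with $\Phi_T(\Delta^d)\subseteq\Z_s$. Therefore
\[
 0\le\rel-\wip\le 2dTCN\,e^{-2N\delta^2}.
\]
Since $N\le\delta^{-2}e^{N\delta^2}$, we may take $c=\delta^2$ and
$b=2dT(C+1)/\delta^2$.

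\subsection{The gap is bounded by the loss (proof of Lemma~\ref{lem:gap})}

Take $g$, $h$ and $\ell$ at the subsidy $\nu_s$. Under any policy, \eqref{eq:loss}
and the transition law give
\[
 \E\big[R^{a_n(t)}_{S_n(t)}\big]
 =g-\nu_s\,\E[1-a_n(t)]-\E\big[\ell^{a_n(t)}_{S_n(t)}\big]
 +\E\big[h_{S_n(t)}\big]-\E\big[h_{S_n(t+1)}\big].
\]
Let $L(t):=\sum_n\ell^{a_n(t)}_{S_n(t)}\in[0,CN]$ be the total loss, and put
$\overline V:=N\big(g-(1-\alpha)\nu_s\big)$. Sum over $n$ and over $t<H$. The terms
in $h$ telescope, so every policy that satisfies \eqref{eq:relaxed} has
\begin{equation}\label{eq:identity}
 \frac1H\sum_{t=0}^{H-1}\sum_{n=1}^N\E\big[R^{a_n(t)}_{S_n(t)}\big]
 =\overline V-\frac1H\sum_{t=0}^{H-1}\E[L(t)]+o(1)\qquad(H\to\infty).
\end{equation}
As $L\ge0$, this shows that $\rel\le\overline V$. WIP is admissible for the
relaxation, so with $L$ now denoting the loss of WIP,
\[
 0\le\rel-\wip\le\overline V-\wip\le\limsup_{t\to\infty}\E[L(t)].
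\]
Suppose that $\bM(t)\in\Z_s$. Then fewer than $\alpha N$ arms are in states
$1,\dots,s-1$, and more than $\alpha N$ are in states $1,\dots,s$. So each active
arm is in a state $i\le s$, where $\nu_s\le\nu_i$, and each passive arm is in a
state $i\ge s$, where $\nu_s\ge\nu_i$. Lemma~\ref{lem:index} gives $L(t)=0$. Hence
$\E[L(t)]\le CN\,\Prob[\bM(t)\notin\Z_s]$. \qed

\subsection{Leaving the zone is rare (proof of Lemma~\ref{lem:exit})}

The sequences $(\xx_0,\dots,\xx_T)$ of points of $\Delta^d$ with $\xx_T\notin\Z_s$
form a compact set. By hypothesis, none of them is a trajectory of $\phi$. The
continuous function
\[
 \max_{0\le k<T}\|\xx_{k+1}-\phi(\xx_k)\|
\]
is thus positive on this set, and so it is at least some $\delta>0$ there.

Apply this to $(\bM(t-T),\dots,\bM(t))$. If $\bM(t)\notin\Z_s$, then
\begin{equation}\label{eq:deviation}
 \big|M_j(k+1)-\phi_j(\bM(k))\big|\ge\delta
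\end{equation}
for one of the $dT$ pairs $(j,k)$ with $1\le j\le d$ and $t-T\le k<t$. Given the
states and actions at time $k$, the count $NM_j(k+1)$ is a sum of $N$ independent
Bernoulli variables, and its mean is $N\phi_j(\bM(k))$. Hoeffding's inequality
\cite{Hoeffding} states that such a sum deviates from its mean by at least
$N\delta$ with probability at most $2e^{-2N\delta^2}$. A union bound over the
events \eqref{eq:deviation} ends the proof. \qed

\section{Proof of Theorem~\ref{th:async}}
\label{apx:async}

Let $\Z_s$ be the zone of $\mm^*$. At the subsidy $\nu_s$, the losses satisfy
\[
 R^a_i=g-(1-a)\nu_s-\ell^a_i-(\bQ^ah)_i.
\]
By Dynkin's formula,
$\E\int_0^H(\bQ^{a_n(t)}h)_{S_n(t)}\,dt=\E[h_{S_n(H)}-h_{S_n(0)}]$, which is
bounded in $H$. So \eqref{eq:identity} holds with integrals over time, and the rest
of the proof of Lemma~\ref{lem:gap} is unchanged. It remains to bound
$\Prob[\bM(t)\notin\Z_s]$ for large $t$, which we do by the usual fluid limit
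estimate (see \cite{DN}).

Let $\Phi_t$ now denote the flow of $f$, and let $K$ be a Lipschitz constant of $f$.
Choose $r>0$ such that all points of $\Delta^d$ within distance $2r$ of $\mm^*$ lie
in $\Z_s$. Choose $T>0$ such that $\|\Phi_T(\mm)-\mm^*\|\le r$ for all $\mm$. Put
\[
 \xi(t):=\bM(t)-\bM(0)-\int_0^tf(\bM(u))\,du,
 \qquad\delta:=\min\{re^{-KT},\,2\tau T\}.
\]
Gronwall's lemma gives
$\|\bM(T)-\Phi_T(\bM(0))\|\le e^{KT}\sup_{t\le T}\|\xi(t)\|$. Hence
$\bM(T)\notin\Z_s$ implies $\sup_{t\le T}\|\xi(t)\|\ge\delta$.

For a finite Markov chain $X$ with generator $\mathcal A$ and a function $F$, the
process
\[
 \exp\Big(F(X_t)-F(X_0)-\int_0^t\big(e^{-F}\mathcal Ae^F\big)(X_u)\,du\Big)
\]
is a martingale of mean one \cite[Section 4.3]{EK}. The count $NM_j$ jumps by
$\pm1$ at rates $q_\pm$ that satisfy $q_+-q_-=Nf_j(\bM)$ and $q_++q_-\le N\tau$.
For $F(\mm)=\theta Nm_j$, the martingale is therefore
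\[
 \exp\Big(\theta N\xi_j(t)
 -\int_0^t\big[(e^\theta-1-\theta)q_++(e^{-\theta}-1+\theta)q_-\big]\,du\Big).
\]
If $|\theta|\le1$ and $t\le T$, the integral is at most $N\tau T\theta^2$, because
$e^x-1-x\le x^2$ for $|x|\le1$. Doob's maximal inequality with
$\theta=\pm\delta/(2\tau T)$, and a union bound over $j$ and the sign, give
\[
 \Prob\big[\bM(T)\notin\Z_s\big]\le2d\,e^{-N\delta^2/(4\tau T)}.
\]
This holds for every initial state, so by the Markov property it holds at all
times $t\ge T$. The gap is thus at most $2dCN\,e^{-N\delta^2/(4\tau T)}$. Halving
the exponent absorbs the factor $N$, as before. \qed

\end{document}
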